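# Classification via Separable Subspaces: Exact Performance Limits for a Growing Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jindal and Nokleby found the diversity order of a fixed set of Kronecker-structured (K-S) matrix classes and gave high-SNR bounds, which do not match, on the classification capacity. We strengthen both results. First, we let the number of classes grow as any power of the SNR and determine the error exponent for almost every sequence of K-S subspaces, for tensors of every order. The known diversity order is one endpoint of this curve. Above an explicit critical rate, no well-conditioned design outperforms random subspaces. Next, we determine the classification capacity of the matrix model at every noise level, with a strong converse. In particular, the known upper bound on its prelog factor is tight.

## I. Introduction

Images, videos and multichannel recordings are arrays, and their variation along each axis is often nearly low-dimensional. The *Kronecker-structured* (K-S) model describes a class of such signals by one small dictionary per axis. Two basic questions are how many classes can be told apart from one noisy signal, and how reliably.

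Jindal and Nokleby [1] studied these questions for $m_1\times m_2$ signals with $n_1\times n_2$ coefficients and noise power $\sigma^2$. For almost every fixed set of classes, they showed that the error probability is $\sigma^{d+o(1)}$, with *diversity order*
$$d=n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+. \tag{1}$$
For $m_i\sim\kappa_im$, $n_i\sim\nu_im$ and $m\to\infty$, they placed the coefficient of $\log(1/\sigma^2)$ in the *classification capacity* between
$$\frac{\nu_1\nu_2-[2\nu_1-\kappa_1]^+[2\nu_2-\kappa_2]^+}{2\kappa_1\kappa_2}\quad\text{and}\quad\frac{\min\{\nu_1,\nu_2\}(\kappa_1+\kappa_2-\nu_1-\nu_2)}{2\kappa_1\kappa_2}, \tag{2}$$
and left the gap open. We know of no later improvement of either statement.

For unstructured subspaces, fixed sets of classes are analyzed in [3], [4]. Nokleby, Rodrigues and Calderbank [2] introduced the *diversity-discrimination tradeoff*, in which the number of classes grows with the SNR, and bounded its ensemble-average version. Their definition, and our high-rate converse, follow the outage analysis of Zheng and Tse [5]. An almost-sure exponent can differ from the ensemble-average one. In channel coding this is the theory of typical random codes [7], [8]. We borrow from [6], [9] the form of our exponent and the use of fractional moments.

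The capacity depends on the entropy of a large rotation-invariant matrix. Expressing such entropies as logarithmic energies goes back to Voiculescu [10], and to Benaych-Georges [11] for rectangular matrices. Troiani *et al.* [12] derive such an expression for a signal in Gaussian noise, non-rigorously and up to a constant. Pourkamali and Macris [13] prove a spherical-integral formula under assumptions that exclude the rank-deficient signals considered here.

This paper has two main results. Theorem 1 extends (1) to the complete almost-sure tradeoff, for every tensor order. Its main tool is a sharp volume estimate for tensors that are close to different multilinear ranks at different scales. Theorem 2 replaces (2) by an exact formula valid at every noise level.

Section II gives the definitions and geometric estimates. Section III treats the diversity order and Section IV the capacity. The lemmas are proved in the appendices.

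## II. Problem Definition

### A. Kronecker-structured Signal Model

Fix an order $K\ge2$ and dimensions $1\le n_j<m_j$ for $1\le j\le K$. Put
$$M=\prod_jm_j,\qquad N=\prod_jn_j,\qquad c_j=m_j-n_j,\qquad e_j=2n_j-m_j.$$
A signal from class $l$ is
$$\mathbf y=(\mathbf A_l^{(K)}\otimes\cdots\otimes\mathbf A_l^{(1)})\mathbf x+\mathbf z,$$
where $\mathbf A_l^{(j)}\in\mathbb R^{m_j\times n_j}$, and $\mathbf x\sim\mathcal N(0,\mathbf I)$ and $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent. For $K=2$ this is the model $\mathbf Y=\mathbf A_l\mathbf X\mathbf B_l^{\mathsf T}+\mathbf Z$ of [1].

Let $\mathcal U_l^{(j)}$ be the range of $\mathbf A_l^{(j)}$, let $\mathcal S_l\subset\mathbb R^M$ be the tensor product of these ranges, and let $p_l$ be the density of $\mathbf y$. Maximum-likelihood classification among $L$ equiprobable classes has error probability
$$P_e=\frac1L\int\Big(\sum_{l\le L}p_l-\max_{l\le L}p_l\Big). \tag{3}$$

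Logarithms are base 2, inequalities between vectors are coordinatewise, and $|\cdot|$ applied to a set is its volume. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. Constants hidden in $\lesssim$ and $\asymp$ depend only on the dimensions and other fixed parameters.

### B. Diversity Order

We say that a number of classes $L(\sigma)\ge2$ has *discrimination gain* $r\ge0$ if $\log L(\sigma)/\log(1/\sigma)\to r$. Given an infinite sequence of classes, we use the first $L(\sigma)$ of them and study the exponent
$$\lim_{\sigma\to0}\frac{\log P_e}{\log\sigma}. \tag{4}$$
For constant $L$ this is the diversity order of [1].

*Random subspaces* means that the $\mathcal U_l^{(j)}$ are independent and uniformly distributed, as they are under the prior of [1]. The dictionaries are *well conditioned* if all their singular values lie in one interval $[1/\Lambda,\Lambda]$. This holds automatically for finitely many full-rank dictionaries. For an infinite sequence, it prevents the signal power of some classes from fading into the noise.

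### C. Classification Capacity

Here we use the setting of [1]. Let $K=2$, $m_i=\lfloor\kappa_im\rfloor$ and $n_i=\lfloor\nu_im\rfloor$, with $0<\nu_i<\kappa_i$. The entries of $\mathbf A_l$ and $\mathbf B_l$ are independent, with laws $\mathcal N(0,1/n_1)$ and $\mathcal N(0,1/n_2)$. There are $L=\lfloor2^{\rho M}\rfloor$ classes. The capacity $C$ is the supremum of the rates $\rho$ for which $\mathbb EP_e\to0$ as $m\to\infty$ with $\sigma$ fixed.

### D. Subspace Geometry

View $\mathbf y$ as a tensor of format $\mathbf m=(m_1,\dots,m_K)$. Let $\mathbf Y_{(j)}$ be its $m_j\times(M/m_j)$ unfolding, with singular values $s_{j,1}\ge s_{j,2}\ge\cdots$, continued by zeros. The ranks of the unfoldings form the *multilinear rank*.

Call a nonnegative integer vector $\mathbf k$ *admissible* if $k_j\le\prod_{i\ne j}k_i$ for all $j$. For a nonnegative integer vector $\mathbf q$, put $\bar q_j=\min\{q_j,\prod_{i\ne j}q_i\}$. Then $\bar{\mathbf q}$ is the multilinear rank of almost every tensor of format $\mathbf q$, and it is admissible. Define
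$$u_{\mathbf m}(\mathbf k)=\prod_jm_j-\prod_jk_j-\sum_jk_j(m_j-k_j),\qquad u=u_{\mathbf n},\qquad w(\mathbf k)=\sum_jc_jk_j,$$
$$D(\mathbf q)=N-\prod_jq_j,\qquad F(\mathbf q)=\sum_jq_j(q_j-e_j).$$
As polynomials,
$$u_{\mathbf m}=M-N+u-w,\qquad u+w=D+F. \tag{5}$$
Let $\mathcal K$ be the set of admissible $\mathbf k\le\mathbf n$. Let $\mathcal Q$ be the set of integer vectors with $e_j^+\le q_j\le n_j$.

Take $\sigma=2^{-T}$, and let $t$ range over $1,\dots,T$. A monotone sequence of integer vectors indexed by $t$ is a *profile*. The constants in the next two lemmas do not depend on $T$ or on the profile.

**Lemma 1.** *For any format $\mathbf m$ and any profile $\mathbf 0\le\mathbf k(1)\le\dots\le\mathbf k(T)\le\mathbf m$, the set*
$$\mathcal T_{\mathbf m}=\{\mathbf y:\|\mathbf y\|\le1,\ s_{j,k_j(t)+1}(\mathbf y)\le2^{-t}\text{ for all }j,t\}$$
*satisfies $|\mathcal T_{\mathbf m}|\lesssim2^{-\sum_tu_{\mathbf m}(\mathbf k(t))}$. If every $\mathbf k(t)$ is admissible, this holds with $\asymp$.*

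To each class we attach a tube, and to each pair an overlap:
$$\mathcal R_l=\{\mathbf y:\|\mathbf y\|\le1,\ \operatorname{dist}(\mathbf y,\mathcal S_l)\le\sigma\},\qquad W_{ll'}=\sigma^{N-M}|\mathcal R_l\cap\mathcal R_{l'}|.$$
The profile $\mathbf k_{\mathbf y}(t)$ of a tensor has $j$th entry $\#\{i:s_{j,i}(\mathbf y)>2^{-t}\}$. The profile $\mathbf q_{ll'}(t)\in\mathcal Q$ of a pair has as $j$th entry the number of principal angles between $\mathcal U_l^{(j)}$ and $\mathcal U_{l'}^{(j)}$ with sine at most $2^{-t}$.

**Lemma 2.** *For random subspaces:*

*(a) If $\|\mathbf y\|\le1$, then $\mathbf k_{\mathbf y}(t)$ is admissible for all but $O(1)$ values of $t$. The probability $\chi(\mathbf y)=\Pr(\mathbf y\in\mathcal R_l)$ vanishes unless $\mathbf k_{\mathbf y}(T)\le\mathbf n$, and $\chi(\mathbf y)\lesssim2^{-\sum_tw(\mathbf k_{\mathbf y}(t))}$.*

*(b) Every pair satisfies $W_{ll'}\asymp2^{-\sum_tD(\mathbf q_{ll'}(t))}$.*

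*(c) For a nonincreasing profile $\mathbf q(t)\in\mathcal Q$, the event that $\mathbf q_{ll'}(t)\ge\mathbf q(t)$ for all $t$ has probability $\asymp2^{-\sum_tF(\mathbf q(t))}$. These events, indexed by $l<l'$, are pairwise independent.*

Both lemmas are proved in Appendix A.

## III. Diversity Order

The tradeoff is determined by two finite minimizations. For $\lambda,x\ge0$, let
$$E_0(\lambda)=\min_{\mathcal K}(u+\lambda w),\qquad E_1(\lambda)=\min_{\mathcal Q}(D+\lambda F),\qquad\Psi_i(x)=\sup_{\lambda\ge0}[E_i(\lambda)-\lambda x].$$
Let $r_c$ be the least value of $w$ among the minimizers of $u+w$ on $\mathcal K$.

**Theorem 1.** *For random subspaces, the following holds with probability one. For all well-conditioned dictionaries spanning them, all $r\ge0$ and all $L(\sigma)$ of gain $r$, the limit (4) exists and equals*
$$d(r)=\max\Big\{\max_{0\le\lambda\le1}[E_0(\lambda)-\lambda r],\ \ \sup_{\lambda\ge1}[E_1(\lambda)-(2\lambda-1)r]\Big\}. \tag{6}$$
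*In particular, $d(0)=N-\prod_j[2n_j-m_j]^+$.*

*Moreover, if $r>0$ and $r\ge r_c$, then every well-conditioned sequence of K-S classes satisfies $\limsup_{\sigma\to0}\log P_e/\log\sigma\le d(r)$.*

Since profiles are monotone, two vectors can be used at different scales only if they are comparable. The next lemma, proved in Appendix B, shows that this restriction costs nothing.

**Lemma 3.** *(a) $E_0(1)=E_1(1)$. If $\mathbf q^*$ minimizes $D+F$ on $\mathcal Q$, then $\bar{\mathbf q}^*$ minimizes $u+w$ on $\mathcal K$.*

*(b) Let $(f,g)$ be $(u,w)$ on $\mathcal K$ if $i=0$, and $(D,F)$ on $\mathcal Q$ if $i=1$. For every $x>0$ there are $\mathbf a\le\mathbf b$ in that set and $\tau\in[0,1]$ with*
$$\tau g(\mathbf a)+(1-\tau)g(\mathbf b)\le x,\qquad\tau f(\mathbf a)+(1-\tau)f(\mathbf b)=\Psi_i(x).$$

*Proof of Theorem 1.* On their domains, $w$ and $F$ are nonnegative and vanish only at $\mathbf 0$ and $\mathbf e^+$, respectively. So $E_0$ and $E_1$ are nondecreasing and eventually constant. Hence $d,\Psi_0,\Psi_1$ are continuous on $[0,\infty)$, and Lemma 3(a) gives $d(0)=D(\mathbf e^+)$.

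**Reduction to tubes.** The integrand of (3) is nondecreasing in each $p_l$, so $LP_e$ is nondecreasing in $L$. It is also nondecreasing in $\sigma$, because a classifier can add noise. By continuity, it therefore suffices for positive gains to treat $\sigma=2^{-T}$ and $L=\lceil\sigma^{-r}\rceil$ with $r$ rational. Define
$$W=\sigma^{N-M}\int\Big[\sum_{l\le L}1_{\mathcal R_l}-1\Big]^+.$$
For well-conditioned dictionaries, $\sigma^{N-M}1_{\mathcal R_l}\lesssim p_l\lesssim\sigma^{N-M}$. The mass of $p_l$ outside the dilate $T\mathcal R_l$ is $\lesssim\exp(-\delta T^2)$ for some $\delta>0$. Using the monotonicity of the integrand again,
$$W\lesssim LP_e\lesssim T^MW+L\exp(-\delta T^2). \tag{7}$$
It remains to find the exponent of $W/L$, which depends only on the subspaces.

**Achievability.** Let $0\le\lambda\le1$. For an integer $a\ge0$ we have $[a-1]^+\le\min\{a,a(a-1)\}$. Hence
$$\mathbb EW\le\sigma^{N-M}\int\min\{L\chi,(L\chi)^2\}\le\sigma^{N-M}L^{1+\lambda}\int\chi^{1+\lambda}.$$
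Split the integral according to the profile $\mathbf k_{\mathbf y}$, which takes $T^{O(1)}$ values. By Lemma 1, Lemma 2(a) and (5), each profile contributes at most a constant times
$$L^{1+\lambda}2^{-\sum_t(u+\lambda w)(\mathbf k(t))}.$$
For a contributing profile, all but $O(1)$ of the $\mathbf k(t)$ lie in $\mathcal K$. Therefore
$$\mathbb EW\lesssim T^{O(1)}L^{1+\lambda}\sigma^{E_0(\lambda)}. \tag{8}$$

Now let $\lambda\ge1$. Since $W\le\sum_{l<l'}W_{ll'}$, splitting according to $\mathbf q_{12}$ and applying Lemma 2(b),(c) gives
$$\mathbb EW^{1/\lambda}\le L^2\,\mathbb EW_{12}^{1/\lambda}\lesssim T^{O(1)}L^2\sigma^{E_1(\lambda)/\lambda}. \tag{9}$$
By Markov's inequality and the Borel–Cantelli lemma, the variables in (8) and (9) are almost surely at most $T^2$ times their means for all large $T$. Choosing the best $\lambda$ gives $W/L\le\sigma^{d(r)-o(1)}$.

For the converse, fix a minimizer $\mathbf q^*$ of $D+F$. Write $D^*=D(\mathbf q^*)$, $F^*=F(\mathbf q^*)$ and $w^*=w(\bar{\mathbf q}^*)$. Lemma 3(a) gives $w^*\ge r_c$, so the next three cases cover all $r>0$.

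**Converse for $r\ge r_c$.** This argument applies to arbitrary subspaces. Take $0<x<r$ and apply Lemma 3(b) with $i=0$. Let $\mathbf k(t)=\mathbf a$ for $t\le\tau T$, and $\mathbf k(t)=\mathbf b$ afterwards.

Embed $\frac12\mathcal T_{\mathbf n}$ in $\mathcal S_l$ using orthonormal bases of the $\mathcal U_l^{(j)}$, and add any vector of $\mathcal S_l^\perp$ of norm at most $\sigma/2$. The result lies in $\mathcal R_l\cap\mathcal T_{\mathbf m}$. Thus $|\mathcal R_l\cap\mathcal T_{\mathbf m}|\gtrsim\sigma^{M-N}|\mathcal T_{\mathbf n}|$. By Lemma 1 and (5), there are constants $C_1,C_2>0$ such that, for large $T$,
$$W\ge\sigma^{N-M}\Big(\sum_l|\mathcal R_l\cap\mathcal T_{\mathbf m}|-|\mathcal T_{\mathbf m}|\Big)\ge2^{-\sum_tu(\mathbf k(t))}(C_1L-C_2\sigma^{-x})\gtrsim L\sigma^{\Psi_0(x)}.$$
Letting $x\uparrow r$ bounds the exponent by $\Psi_0(r)$, for every $r>0$.

If $r\ge r_c$, take a minimizer $\mathbf k$ of $u+w$ with $w(\mathbf k)=r_c$. For $\lambda\ge1$,
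$$E_0(\lambda)-\lambda r\le u(\mathbf k)+\lambda(r_c-r)\le E_0(1)-r.$$
So $\Psi_0(r)$ is attained on $[0,1]$ and is at most $d(r)$. This also proves the last assertion of the theorem.

**Converse for $2r\le F^*$.** Take a rational $0<x<2r$ and apply Lemma 3(b) with $i=1$. Let $\mathbf q(t)=\mathbf b$ for $t\le(1-\tau)T$, and $\mathbf q(t)=\mathbf a$ afterwards. Let $J$ count the pairs with $\mathbf q_{ll'}(t)\ge\mathbf q(t)$ for all $t$.

By Lemma 2(c), $\mathbb EJ\gtrsim\sigma^{x-2r}$ and $\operatorname{Var}J\le\mathbb EJ$. Chebyshev's inequality and Borel–Cantelli give $J\ge\mathbb EJ/2$ for all large $T$, almost surely. Any counted pair yields $W\ge W_{ll'}\gtrsim\sigma^{\Psi_1(x)}$. Letting $x\uparrow2r$ bounds the exponent by $r+\Psi_1(2r)$. For $\lambda\le1$,
$$E_1(\lambda)-2\lambda r\le D^*+\lambda(F^*-2r)\le E_1(1)-2r.$$
So $\Psi_1(2r)$ is attained on $[1,\infty)$, and $r+\Psi_1(2r)\le d(r)$.

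**Converse for $F^*/2<r<w^*$.** Here all entries of $\bar{\mathbf q}^*$ are positive. Call a pair *close* if $\mathbf q_{ll'}(T)\ge\mathbf q^*$, and let $J$ count the close pairs. As before, almost surely $J\ge\mathbb EJ/2\asymp L^2\sigma^{F^*}$ for all large $T$.

Fix $\eta>0$ and a ball of tensors of format $\mathbf q^*$ on which the norm is at most $1/(2K)$ and $s_{j,\bar q_j^*}\ge2\eta$ for every $j$. Put
$$\mathcal H_{ll'}=\{\mathbf y\in\mathcal R_l\cap\mathcal R_{l'}:s_{j,\bar q_j^*}(\mathbf y)\ge\eta\text{ for all }j\}.$$
For a close pair, take in each $\mathcal U_l^{(j)}$ the principal vectors of the $q_j^*$ smallest angles. Their tensor products span a subspace of $\mathcal S_l$ whose unit vectors are within $\sqrt K\sigma$ of $\mathcal S_{l'}$, by (15) in Appendix A. Embed the ball in this subspace and add any orthogonal vector of norm at most $\sigma/2$. For $\sigma\le\eta$ the result lies in $\mathcal H_{ll'}$. Hence $|\mathcal H_{ll'}|\gtrsim\sigma^{M-N+D^*}$.

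Let $\xi_{ll'}$ be the fraction of $\mathcal H_{ll'}$ covered by the other $L-2$ tubes. The uncovered parts are disjoint for different pairs, so
$$W\gtrsim\sigma^{D^*}\Big(J-\sum_{\text{close pairs}}\xi_{ll'}\Big).$$
Lemma 2(a) gives $\chi\lesssim\sigma^{w^*}$ on $\mathcal H_{ll'}$. Conditioning on each pair shows that the last sum has mean $\lesssim L\sigma^{w^*}\mathbb EJ$. Since $r<w^*$, Markov's inequality and Borel–Cantelli make it eventually smaller than $\mathbb EJ/4$. Thus $W\gtrsim L^2\sigma^{E_1(1)}$, and the exponent is at most $E_1(1)-r\le d(r)$.

**The case $r=0$.** Achievability follows from positive gains by monotonicity and continuity. The converse is $W\ge W_{12}\gtrsim\sigma^{D(\mathbf e^+)}$, from Lemma 2(b). ∎

By achievability, each converse bound must equal $d(r)$ on its range:
$$d(r)=\begin{cases}r+\Psi_1(2r),&0\le r\le F^*/2,\\E_1(1)-r,&F^*/2<r<w^*,\\\Psi_0(r),&r\ge r_c.\end{cases} \tag{10}$$
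In the first range the few closest pairs dominate the error. In the second, many close pairs contribute. In the third, errors come from signals of nearly low multilinear rank. For matrices the curve has a closed form.

**Corollary 1.** *Let $K=2$, with the axes labeled so that $e_1\ge e_2$, and put $k^*=\min\{n_2,\lfloor[e_1+e_2]^+/2\rfloor\}$. Then $d(r)$ is the piecewise linear function through the points*
$$\Big(\tfrac12q(q-e_2),\ \ n_1n_2-e_1^+q+\tfrac12q(q-e_2)\Big),\qquad q=e_2^+,\dots,k^*,$$
*followed by the points*
$$\big(k(c_1+c_2),\ \ (n_1-k)(n_2-k)\big),\qquad k=k^*,\dots,\min\{n_1,n_2\},$$
*and it is zero afterwards. Its value at $r=0$ is (1).*

*Proof.* Let $\lambda\ge1$. If $q_2\ge q_1$, lowering $q_2$ to $e_2^+$ raises $D$ by $q_1(q_2-e_2^+)$ and lowers $F$ by $q_2(q_2-e_2)$, which is at least as large. So in minimizing $D+\lambda F$ we may assume $q_1\ge q_2$. The same argument then lets us take $q_1=e_1^+$.

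The increment of $D+\lambda F$ from $q_2=q$ to $q+1$ is $\lambda(2q+1-e_2)-e_1^+$. It is nonnegative for $k^*\le q<n_2$. For $\lambda=1$ it is negative when $e_2^+\le q<k^*$. Hence we may take $\mathbf q^*=(e_1^+,k^*)$, and $\bar{\mathbf q}^*=(k^*,k^*)$.

The points $(F,D)$ for $e_2^+\le q\le k^*$ form a convex polygonal line with slopes at most $-1$. It is therefore the graph of $\Psi_1$ on $[0,F^*]$. Also, $\mathcal K$ consists of the vectors $(k,k)$, with $w=k(c_1+c_2)$ and $u=(n_1-k)(n_2-k)$. These points form the graph of $\Psi_0$. Finally, $F^*\le c_2k^*\le w^*$, and (10) gives the claim. ∎

For example, let $(m_1,m_2)=(5,8)$ and $n_1=n_2=4$. The vertices are
$$(0,16),\quad(\tfrac12,\tfrac{27}2),\quad(5,9),\quad(10,4),\quad(15,1),\quad(20,0).$$
Multiplying the pairwise error from (1) by $L$ would suggest the exponent $16-r$. This is too large at small $r$ and too small at large $r$.

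**Corollary 2.** *For every $K$, $d(r)>0$ if and only if $r<\sum_j(m_j-n_j)\min\{n_j,N/n_j\}$.*

*Proof.* The threshold is $w(\bar{\mathbf n})$. Apply Lemma 1 in format $\mathbf n$ with a constant profile $\mathbf k\in\mathcal K$, and let $T\to\infty$. Tensors of multilinear rank at most $\mathbf k$ have full measure if $\mathbf k=\bar{\mathbf n}$, and measure zero otherwise. So $u(\bar{\mathbf n})=0$, and $u>0$ elsewhere on $\mathcal K$. Thus $E_0(\lambda)\le\lambda w(\bar{\mathbf n})$, with equality for small $\lambda$. The claim follows from (6) and the bound $d\le\Psi_0$ proved above. ∎

## IV. Classification Capacity

By transposition, assume $\kappa_1\le\kappa_2$. Put $\beta=\kappa_1/\kappa_2$ and $a_i=\kappa_1/\nu_i$. Let $\pi_a$ be the Marchenko–Pastur law with ratio $a$ and mean one, including its atom of mass $[1-1/a]^+$ at zero. For a compactly supported law $\mu$ on $[0,\infty)$, define
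$$\Phi(\mu)=\frac\beta2\iint\log|x-x'|\,d\mu(x)\,d\mu(x')+\frac{1-\beta}2\int\log x\,d\mu(x),$$
omitting the last term when $\beta=1$.

Let $\mu_\sigma$ be the compactly supported law whose transform $\psi(z)=\int\frac{x}{z-x}\,d\mu_\sigma(x)$ is parametrized near $z=\infty$, for small $\omega$, by
$$\psi=\omega+\sigma^2g,\qquad z=\frac{(1+\psi)(1+\beta\psi)}{g},\qquad g=\frac{\omega}{(1+a_1\omega)(1+a_2\omega)}. \tag{11}$$

**Theorem 2.** *For every $\sigma>0$,*
$$C=\Phi(\mu_\sigma)-\Phi(\pi_\beta)-\frac12\iint\log(\sigma^2+xx')\,d\pi_{\kappa_1/\nu_1}(x)\,d\pi_{\kappa_2/\nu_2}(x'). \tag{12}$$
*If $\rho<C$ then $\mathbb EP_e\to0$, and if $\rho>C$ then $\mathbb EP_e\to1$.*

The main step concerns the density $p(\mathbf Y)$ of the signal averaged over the dictionaries. It is proved in Appendix C.

**Lemma 4.** *The spectral distribution of $\mathbf Y\mathbf Y^{\mathsf T}/m_2$ converges to a law $\mu_\sigma$ satisfying (11), and $\Phi(\mu_\sigma)$ is finite. In probability and in mean,*
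$$-\frac1M\log p(\mathbf Y)\to\frac12\log(2\pi\mathrm e)+\Phi(\mu_\sigma)-\Phi(\pi_\beta).$$

*Proof of Theorem 2.* Let $\alpha_i$ and $\alpha_j'$ be the eigenvalues of $\mathbf A\mathbf A^{\mathsf T}$ and $\mathbf B\mathbf B^{\mathsf T}$. Given the dictionaries, $\mathbf Y$ is Gaussian, so
$$-\log p(\mathbf Y|\mathbf A,\mathbf B)=\frac12\sum_{i,j}\log\big(2\pi(\sigma^2+\alpha_i\alpha_j')\big)+\frac{\log\mathrm e}2\,V,$$
where $V$ is chi-squared with $M$ degrees of freedom. The two spectra converge to $\pi_{\kappa_1/\nu_1}$ and $\pi_{\kappa_2/\nu_2}$, and are bounded with probability tending to one. Put $\imath=\log[p(\mathbf Y|\mathbf A,\mathbf B)/p(\mathbf Y)]$. By Lemma 4, $\imath/M$ converges in probability to the right side of (12).

We finish with the standard threshold bounds (see [14]). For $\gamma>0$,
$$\mathbb EP_e\le\Pr(\imath\le\log L+\gamma)+2^{-\gamma},\qquad1-\mathbb EP_e\le\Pr(\imath>\log L-\gamma)+2^{-\gamma}.$$
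For the first, output any class with $p_l>2^\gamma Lp$. By Markov's inequality, each wrong class passes this test with probability at most $2^{-\gamma}/L$. For the second, integrate $p_l/L$ over the part of the $l$th decision region where $p_l\le2^{-\gamma}Lp$, and sum over $l$. Taking $\gamma=\sqrt M$ proves both claims. ∎

**Corollary 3.** *Let $\nu=\min\{\nu_1,\nu_2\}$. As $\sigma\to0$,*
$$C=\frac{\nu(\kappa_1+\kappa_2-\nu_1-\nu_2)}{2\kappa_1\kappa_2}\log\frac1{\sigma^2}+O(1).$$

*Proof.* The double integral in (12) equals $(1-\frac{\nu_1\nu_2}{\kappa_1\kappa_2})\log\sigma^2+O(1)$. Since $\nu_1\nu_2+\nu^2=\nu(\nu_1+\nu_2)$, it suffices to show that
$$\Phi(\mu_\sigma)=\frac{(\kappa_1-\nu)(\kappa_2-\nu)}{2\kappa_1\kappa_2}\log\sigma^2+O(1). \tag{13}$$

For $\sigma\le1$ the supports of the $\mu_\sigma$ are uniformly bounded. The noiseless signal has rank $n=\min\{n_1,n_2\}$, so all but $n$ singular values of $\mathbf Y$ are at most $\|\mathbf Z\|$. Hence $\mu_\sigma([0,4\sigma^2])\ge\theta:=1-\nu/\kappa_1$. This gives $\Phi(\mu_\sigma)\le\frac12(\beta\theta^2+(1-\beta)\theta)\log\sigma^2+O(1)$, which is the upper bound in (13).

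For the lower bound we estimate the differential entropy $h(\mathbf Y)$. This estimate does not use $\kappa_1\le\kappa_2$, so we may assume $n=n_1$. Let $\mathbf Y_1,\mathbf A_1$ be the first $n$ rows of $\mathbf Y,\mathbf A$, and let $\mathbf Y_2$ be the rest of $\mathbf Y$. Given $(\mathbf A_1,\mathbf X)$, the columns of $\mathbf Y_1$ are i.i.d. Gaussian. Given $(\mathbf Y_1,\mathbf X,\mathbf B)$, so are the rows of $\mathbf Y_2$. Conditioning reduces entropy, so
$$h(\mathbf Y)\ge\frac{m_2}2\,\mathbb E\log\det\frac{\mathbf A_1\mathbf X\mathbf X^{\mathsf T}\mathbf A_1^{\mathsf T}}{n_2}+\frac{m_1-n}2\Big[(m_2-n)\log\sigma^2+\mathbb E\log\det\frac{\mathbf X\mathbf B^{\mathsf T}\mathbf B\mathbf X^{\mathsf T}}n\Big].$$
In law, each determinant is at least a product of two of the form $\det(\boldsymbol\Gamma\boldsymbol\Gamma^{\mathsf T}/n')$, with $\boldsymbol\Gamma$ standard Gaussian of size $n\times n'$ and $n'\ge n$. Such a determinant is distributed as $\prod_{i=0}^{n-1}(\chi^2_{n'-i}/n')$. Its expected logarithm is at least $-O(n)$, because $\mathbb E\ln\chi_k^2\ge\ln k-2$ and $n!/n^n\ge\mathrm e^{-n}$.

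Thus $h(\mathbf Y)\ge\frac12(m_1-n)(m_2-n)\log\sigma^2-O(M)$, uniformly in $\sigma$. Lemma 4 gives the lower bound in (13). ∎

So the upper value in (2) is the true prelog factor. When $\kappa_1=\kappa_2=\kappa$ and $\nu_1=\nu_2=\nu\le\kappa/2$, it exceeds the previously known achievable value by the factor $2(\kappa-\nu)/\nu$, which is unbounded as $\nu/\kappa\to0$.

## V. Conclusion

We determined the almost-sure diversity-discrimination tradeoff of K-S subspaces of every order, and the classification capacity of the matrix model at every noise level. Three questions are not settled here: the best tradeoff of designed classes below $r_c$, the tradeoff when the dictionaries are not uniformly well conditioned, and the large-dimension limit for $K\ge3$.

## Appendix A: Volumes Near Kronecker Subspaces

**Lemma 5.** *Let $\mathbf S$ have $m$ rows and singular values $s_1\ge\dots\ge s_m\ge0$. Let $\epsilon_1\ge\dots\ge\epsilon_m>0$, and let $\mathbf o_1,\dots,\mathbf o_m$ be the rows of a Haar orthogonal matrix $\mathbf O$. Then:*

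*(a) $\Pr(\|\mathbf o_i\mathbf S\|\le\epsilon_i\ \forall i)\lesssim\prod_{i,i'}\min\{1,\epsilon_{i'}/s_i\}$.*

*(b) If $s_i\le\epsilon_i$ for all $i$, then $\Pr(\|\mathbf o_i\mathbf S\|\le4m^2\epsilon_i\ \forall i)\gtrsim\prod_{i<i'}\epsilon_{i'}/\epsilon_i$.*

*Proof.* By invariance, take $\mathbf S=\operatorname{diag}(s_i)$. Write a standard Gaussian matrix as $\boldsymbol\Gamma=\mathbf R\mathbf O$, with $\mathbf R$ upper triangular and independent of $\mathbf O$. Row $i$ of $\boldsymbol\Gamma$ is a combination of rows $i,\dots,m$ of $\mathbf O$, and conversely.

(a) Let $C_0$ be the median of $\|\mathbf R\|$. The event in question, together with $\|\mathbf R\|\le C_0$, implies $s_i|\Gamma_{i'i}|\le mC_0\epsilon_{i'}$ for all $i,i'$. Independence of the Gaussian entries gives the bound.

(b) With probability $\gtrsim\prod_{i<i'}\epsilon_{i'}/\epsilon_i$, all entries satisfy $|(\boldsymbol\Gamma-\mathbf I)_{i'i}|\le\frac1{2m}\min\{1,\epsilon_{i'}/\epsilon_i\}$. Then $\|\mathbf R^{-1}\|\le2$ and $s_i|\Gamma_{i'i}|\le2\epsilon_{i'}$. Now use $\mathbf O=\mathbf R^{-1}\boldsymbol\Gamma$. ∎

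*Proof of Lemma 1.* Put $\epsilon_{j,i}=2^{-\#\{t:k_j(t)<i\}}$. Then $\mathcal T_{\mathbf m}$ is the part of the unit ball where $s_{j,i}\le\epsilon_{j,i}$ for all $j,i$. Define
$$\mathcal B=\Big\{\mathbf y:|y_{i_1\dots i_K}|\le M^{-1/2}\min_j\epsilon_{j,i_j}\text{ for all entries}\Big\},\qquad\Theta=\prod_j\prod_{i<i'\le m_j}\frac{\epsilon_{j,i'}}{\epsilon_{j,i}}.$$
Counting the factors of 2 contributed by each $t$ gives
$$|\mathcal B|\asymp2^{-\sum_t(M-\prod_jk_j(t))},\qquad\Theta=2^{-\sum_t\sum_jk_j(t)(m_j-k_j(t))}.$$
We must therefore compare $|\mathcal T_{\mathbf m}|$ with $|\mathcal B|/\Theta$.

Let $\mathbf O$ be a Kronecker product of independent Haar matrices, one per axis. The $i$th slice of $\mathbf O\mathbf y$ along axis $j$ has norm $\|\mathbf o_i^{(j)}\mathbf Y_{(j)}\|$, which involves only the $j$th factor. For every measurable $\mathcal A$,
$$|\mathcal A|=\int\Pr(\mathbf O\mathbf y\in\mathcal A)\,d\mathbf y. \tag{14}$$
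Take $\mathcal A$ to be a large constant dilate of $\mathcal B$. By Lemma 5(b), the integrand is $\gtrsim\Theta$ on $\mathcal T_{\mathbf m}$. This proves the upper bound.

For the lower bound, note that $\mathcal B\subset\mathcal T_{\mathbf m}$. Indeed, on $\mathcal B$, rows $i,\dots,m_j$ of $\mathbf Y_{(j)}$ have total Euclidean norm at most $\epsilon_{j,i}$.

Let $\mathbf y$ be uniform on $\mathcal B$. Fix $j$ and $i\le k_j(T)$, and let $t$ be the first index with $k_j(t)\ge i$, so that $\epsilon_{j,i}=2^{1-t}$. The entries with multi-index at most $\mathbf k(t)$ are independent, with densities $\lesssim1/\epsilon_{j,i}$. By admissibility, they include an $i\times i$ submatrix of $\mathbf Y_{(j)}$. Each row of that submatrix is within $\sqrt i\,\eta\epsilon_{j,i}$ of the span of the others with probability $O(\eta)$. If no row is, its least singular value is at least $\eta\epsilon_{j,i}$. So for a small constant $\eta$, the set
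$$\mathcal B'=\{\mathbf y\in\mathcal B:s_{j,i}\ge\eta\epsilon_{j,i}\text{ for all }j\text{ and }i\le k_j(T)\}$$
has at least half the volume of $\mathcal B$.

Apply (14) to $\mathcal B'$. The integrand vanishes unless $\mathbf y$ lies in $\mathcal T_{\mathbf m}$ and satisfies these lower bounds on $s_{j,i}$. In that case it is $\lesssim\Theta$ by Lemma 5(a), since the factors of $\Theta$ with $i>k_j(T)$ equal one. Hence $|\mathcal B|\lesssim\Theta|\mathcal T_{\mathbf m}|$. ∎

*Proof of Lemma 2.* We use the fact that $\min\{1,\sigma/s\}\asymp2^{-\#\{t:s>2^{-t}\}}$ for $0\le s\le1$.

(a) Write $\mathbf k=\mathbf k_{\mathbf y}(t)$ and $P=\prod_{i\ne j}k_i$. Project each axis $i\ne j$ onto its leading $k_i$ singular vectors. This moves $\mathbf y$ by $O(2^{-t})$, and the $j$th unfolding of the result has rank at most $P$. So if $k_j>P$, then $2^{-t}<s_{j,P+1}\lesssim2^{-t}$. Each singular value satisfies this for only $O(1)$ values of $t$, which proves the first claim.

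If $\mathbf y\in\mathcal R_l$, then for every $j$ the projection of $\mathbf Y_{(j)}$ onto the orthogonal complement of $\mathcal U_l^{(j)}$ has norm at most $\sigma$. This forces $s_{j,n_j+1}\le\sigma$. Apply Lemma 5(a) on each axis, with $\epsilon_i=1$ for $i\le n_j$ and $\epsilon_i=\sigma$ otherwise. It gives $\chi(\mathbf y)\lesssim\prod_{j,i}\min\{1,\sigma/s_{j,i}\}^{c_j}$, as required.

(b) Let $\theta_{j,i}$ be the principal angles on axis $j$. As observed in [1], their cosines multiply under Kronecker products. In the product basis of principal vectors, every $\mathbf x\in\mathcal S_l$ therefore satisfies
$$\operatorname{dist}(\mathbf x,\mathcal S_{l'})^2=\sum_{\mathbf i}x_{\mathbf i}^2\Big(1-\prod_j\cos^2\theta_{j,i_j}\Big). \tag{15}$$
The bracket lies between $\max_j\sin^2\theta_{j,i_j}$ and $K$ times that value.

Write $\mathbf y=\mathbf x+\mathbf z$ with $\mathbf z\perp\mathcal S_l$. Membership in $\mathcal R_l\cap\mathcal R_{l'}$ implies
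$$(\|\mathbf x\|,\ \operatorname{dist}(\mathbf x,\mathcal S_{l'}),\ \|\mathbf z\|)\le(1,2\sigma,\sigma),$$
and it is implied by the same inequality with right side $(\frac12,\frac\sigma2,\frac\sigma2)$. So $W_{ll'}\asymp\prod_{\mathbf i}\min\{1,\sigma/\max_j\sin\theta_{j,i_j}\}$. Exactly $D(\mathbf q_{ll'}(t))$ multi-indices have $\max_j\sin\theta_{j,i_j}>2^{-t}$, which gives the claim.

(c) The axes are independent, so fix one and drop $j$. Let $\mathbf U,\mathbf U_\perp$ be orthonormal bases of the first subspace and its complement. Generate the second by the QR decomposition $\boldsymbol\Gamma=\mathbf U'\mathbf R$ of an $m\times n$ Gaussian matrix. Put $k(t)=n-q(t)$. The event says that singular value number $k(t)+1$ of $\mathbf U_\perp^{\mathsf T}\mathbf U'$ is at most $2^{-t}$ for all $t$.

The matrix $\mathbf H=\mathbf U_\perp^{\mathsf T}\mathbf U'\mathbf R$ is standard Gaussian of size $c\times n$. Let $\mathcal T$ be the set of Lemma 1 in format $(c,n)$, with the admissible profile $(k(t),k(t))$. Since $u_{(c,n)}(k,k)=(c-k)(n-k)=q(q-e)$, we have $|\mathcal T|\asymp2^{-\sum_tq(t)(q(t)-e)}$.

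Our event, together with the independent event that $\|\mathbf R\|$ is at most its median, puts $\mathbf H$ in a constant dilate of $\mathcal T$. This gives the upper bound. Conversely, our event holds if $\mathbf H\in\mathcal T$ and the least singular value of $\mathbf U^{\mathsf T}\boldsymbol\Gamma$ is at least one, since then $\|\mathbf R^{-1}\|\le1$. These two conditions are independent, which gives the lower bound.

By rotation invariance, the conditional probability of the event given either class is constant. This gives pairwise independence. ∎

## Appendix B: Proof of Lemma 3

Put $f_\lambda=u+\lambda w$ and $b_j=n_j-\lambda c_j$. For any $j$, with $P=\prod_{i\ne j}k_i$,
$$f_\lambda(\mathbf k)=(k_j-P)(k_j-b_j)+\Big[N-b_jP+\sum_{i\ne j}k_i(k_i-b_i)\Big]. \tag{16}$$
The bracket does not involve $k_j$.

(a) Let $\lambda=1$, so that $b_j=e_j$ and $f_1=D+F$. If a coordinate exceeds $P$ and is at least $e_j$, lowering it to $P$ does not increase $f_1$. Hence $f_1(\bar{\mathbf q})\le f_1(\mathbf q)$ for $\mathbf q\in\mathcal Q$.

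If a coordinate is at most $P$ and is below $e_j$, raising it to $e_j$ does not increase $f_1$. Starting from $\mathbf k\in\mathcal K$, we can do this one coordinate at a time, since the products only grow. We end in $\mathcal Q$. These two observations prove (a).

(b) We first show that, for fixed $\lambda\ge0$, any two minimizers of $f+\lambda g$ lie below a third. Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. A product of nonnegative coordinates is supermodular, so $f+\lambda g$ is submodular. On the lattice $\mathcal Q$, the join of two minimizers is therefore a minimizer.

The set $\mathcal K$ is closed under $\vee$, but need not be closed under $\wedge$. Let $\mathbf k,\mathbf k'$ be minimizers. We may assume both are nonzero, so all their entries are positive. If $f_\lambda(\mathbf k\wedge\mathbf k')\ge E_0(\lambda)$, submodularity shows that $\mathbf k\vee\mathbf k'$ is a minimizer.

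Otherwise $\mathbf k\wedge\mathbf k'$ is inadmissible. This can happen in only one coordinate, say the first, and we may assume $k_1\le k_1'$. Let $P_\wedge$ and $P_\vee$ be the products of coordinates $2,\dots,K$ of the meet and the join. Let $\mathbf k^-\in\mathcal K$ be the meet with its first coordinate lowered to $P_\wedge$. If $k_1\ge b_1$, then (16) gives $f_\lambda(\mathbf k\wedge\mathbf k')\ge f_\lambda(\mathbf k^-)\ge E_0(\lambda)$, a contradiction. So $0<k_1<b_1\le n_1$.

Let $\mathbf k^+\in\mathcal K$ be the join with its first coordinate replaced by $\max\{k_1',\min\{P_\vee,\lceil b_1\rceil\}\}$. Apply (16) with $j=1$. The bracket is submodular because $b_1>0$. The first term of (16) behaves as follows.

- It is zero at $\mathbf k^-$ and nonnegative at $\mathbf k$.
- If $k_1'\ge b_1$, it is no larger at $\mathbf k^+$ than at $\mathbf k'$, since the first coordinates agree and $P$ has not decreased.
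- If $k_1'<b_1$, it is nonpositive at $\mathbf k^+$ and nonnegative at $\mathbf k'$.

Thus $f_\lambda(\mathbf k^+)+f_\lambda(\mathbf k^-)\le2E_0(\lambda)$, and $\mathbf k^+$ is the required minimizer.

In both settings there is consequently a largest minimizer for each $\lambda$. Now let $\lambda$ attain $\Psi_i(x)$. The right derivative of $E_i$ at $\lambda$ is the least value of $g$ among the minimizers, so some minimizer $\mathbf a$ has $g(\mathbf a)\le x$. If $\lambda=0$, take $\mathbf b=\mathbf a$.

If $\lambda>0$, the left derivative is the greatest value of $g$ among the minimizers, and it is at least $x$. Since $g$ is nondecreasing, the largest minimizer $\mathbf b$ attains it. Choose $\tau$ so that the average of $g$ is $x$. The average of $f$ is then $E_i(\lambda)-\lambda x$. ∎

## Appendix C: Proof of Lemma 4

**The limiting spectrum.** Let $\mathbf S=\mathbf A\mathbf X\mathbf B^{\mathsf T}$. We use two published results.

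First, the spectral distribution of $\mathbf S\mathbf S^{\mathsf T}/m_2$ converges almost surely to a compactly supported law $\mu_0$. For large $\zeta$, its transform $\omega=\int\frac x{\zeta-x}\,d\mu_0$ satisfies
$$\zeta\omega=(1+\omega)(1+a_1\omega)(1+a_2\omega)(1+\beta\omega).$$
This is the product law of [15]. It follows for real entries by applying [16] once per factor.

Second, by [17], the spectral distribution of $\mathbf Y\mathbf Y^{\mathsf T}/m_2$ then converges almost surely. If $G$ and $G_0$ are the transforms $\int(z-x)^{-1}d\mu(x)$ of its limit and of $\mu_0$, then
$$G(z)=\delta\,G_0\big(\delta^2z-\sigma^2(1-\beta)\delta\big),\qquad\delta=1-\sigma^2\beta G(z).$$
For large $z$ this equation has a unique small solution, by contraction.

Substitute $G=(1+\psi)/z=g/(1+\beta\psi)$ from (11). Then $\delta=(1+\beta\omega)/(1+\beta\psi)$, and the argument of $G_0$ becomes $(1+\omega)(1+\beta\omega)/g=\zeta$. Since $G_0(\zeta)=g/(1+\beta\omega)$, the equation holds. So the limit satisfies (11).

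Standard Gaussian norm bounds also give $\|\mathbf Y\|\le b\sqrt{m_2}$ with probability tending to one, with $b$ uniform over $\sigma\le1$.

**Regularity of the density.** Fix $\sigma$. Up to the normalizing constant $(2\pi\sigma^2)^{-M/2}$, the density is $\exp(\varphi(\mathbf Y)-\|\mathbf Y\|_F^2/2\sigma^2)$, where
$$\varphi(\mathbf Y)=\ln\mathbb E_{\mathbf S}\exp\frac{2\langle\mathbf S,\mathbf Y\rangle-\|\mathbf S\|_F^2}{2\sigma^2}.$$
The function $\varphi$ is convex. Since $\mathbb E\mathbf S=0$ and $\mathbb E\|\mathbf S\|_F^2=M$, Jensen's inequality and completing the square give
$$-M/2\sigma^2\le\varphi(\mathbf Y)\le\|\mathbf Y\|_F^2/2\sigma^2. \tag{17}$$
A convex function with oscillation $O(M)$ on the ball of radius $2(b+1)\sqrt M$ is $O(\sqrt M)$-Lipschitz on the ball of half that radius. So $\log p$ is also $O(\sqrt M)$-Lipschitz there.

**Reduction to a volume.** By rotation invariance, $p$ depends only on the singular values $s_1\le\dots\le s_{m_1}$ of $\mathbf Y/\sqrt{m_2}$. Lebesgue measure induces on them the measure $Z_m\Delta(\mathbf s)\,d\mathbf s$, where $Z_m$ depends only on the dimensions and
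$$\Delta(\mathbf s)=\prod_is_i^{m_2-m_1}\prod_{i<j}(s_j^2-s_i^2).$$
Let $x(v)$ be the quantile function of $\mu_\sigma$, and put $\gamma_i=\sqrt{x(i/m_1)}$. Let $\Omega_m$ be the set of ordered $\mathbf s\in[0,b+1]^{m_1}$ with $\|\mathbf s-\boldsymbol\gamma\|\le\eta_m\sqrt{m_1}$.

On a bounded interval, weak convergence implies $L^2$ convergence of quantile functions. We can therefore choose $\eta_m\to0$, with $\eta_m\ge1/m$, so that $\Pr(\mathbf s\in\Omega_m)\to1$. By the Lipschitz bound, $\log p$ varies by $O(\eta_mM)=o(M)$ on $\Omega_m$. Hence, uniformly on $\Omega_m$,
$$-\log p(\mathbf Y)=\log Z_m+\log\int_{\Omega_m}\Delta+o(M). \tag{18}$$

**The volume.** We claim that $M^{-1}\log\int_{\Omega_m}\Delta\to\Phi(\mu_\sigma)$, allowing the value $-\infty$ for now.

For the upper bound, truncate each $\log s_i^2$ and $\log(s_j^2-s_i^2)$ from below at $-R$. The empirical law of the $s_i^2$ converges to $\mu_\sigma$ uniformly over $\Omega_m$, and $|\Omega_m|\le(b+1)^{m_1}$. Let $m\to\infty$ and then $R\to\infty$.

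For the lower bound, assume that $\Phi(\mu_\sigma)$ is finite. The points $\boldsymbol\gamma+\boldsymbol\epsilon$ with $0\le\epsilon_1\le\dots\le\epsilon_{m_1}\le1/m$ lie in $\Omega_m$. They fill a volume $m^{-m_1}/m_1!=2^{-o(M)}$, and $\Delta\ge\Delta(\boldsymbol\gamma)$ on them. With $I_i=((i-1)/m_1,i/m_1]$, monotonicity of $x(v)$ gives
$$\log\gamma_i^2\ge m_1\int_{I_i}\log x(v)\,dv,$$
and, for $i<j$,
$$\log(\gamma_j^2-\gamma_i^2)\ge m_1^2\iint_{I_{i+1}\times I_j}\log|x(v)-x(v')|\,dv\,dv'.$$
The union of the cells $I_{i+1}\times I_j$ differs from $\{v<v'\}$ by a set of vanishing measure. The integrands that occur in $\Phi(\mu_\sigma)$ are integrable. Summing gives $\log\Delta(\boldsymbol\gamma)\ge M\Phi(\mu_\sigma)-o(M)$, which proves the claim.

**The constant.** Apply the same argument to a standard Gaussian matrix, that is, with $\mathbf S=0$ and $\sigma=1$. Its limiting law is $\pi_\beta$, for which $\Phi$ is finite, and $-M^{-1}\log p\to\frac12\log(2\pi\mathrm e)$. By (18),
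$$M^{-1}\log Z_m\to\tfrac12\log(2\pi\mathrm e)-\Phi(\pi_\beta).$$
Substituting this into (18) proves convergence in probability. The bound $p\le(2\pi\sigma^2)^{-M/2}$ rules out $\Phi(\mu_\sigma)=-\infty$. Finally, (17) and $\mathbb E\|\mathbf Y\|_F^4=O(M^2)$ make $M^{-1}\log p(\mathbf Y)$ uniformly integrable, which gives convergence in mean. ∎
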